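# Conditional pseudo likelihood for multi-type Markov point processes with an arbitrary baseline

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a semi-parametric multi-type Markov point process, an unknown baseline shared by all types absorbs spatial confounding, and conditional pseudo likelihood removes this baseline from estimation. The existing limit theory nevertheless requires a bounded baseline, local stability and two eigenvalue conditions that cannot be checked. We show that none of these is needed once points with crowded neighbourhoods are left out of the pseudo likelihood. The studentized estimator is then asymptotically normal, uniformly over all baselines and windows, as soon as an observable information matrix diverges, at whatever rates. In the conditional experiment, this divergence is also necessary for uniformly consistent estimation. The main tool is an inequality showing that the score variance is comparable with the sensitivity for arbitrary locations of bounded density. For the estimator that uses all points, we allow unbounded baselines, drop local stability and prove the variance condition instead of assuming it.

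## 1 Introduction

Points of several types often respond to the same unobserved features of their environment. Jensen, Coeurjolly and Waagepetersen (2025), henceforth JCW, represent such features by a non-parametric factor $\phi_0$ in a multi-type Markov point process. They estimate covariate and interaction parameters from the conditional probabilities of the types, in which $\phi_0$ cancels. This extends the conditional approach of Diggle and Rowlingson (1994) and Hessellund et al. (2022) to interacting points.

Theorem 2 of JCW gives consistency and asymptotic normality, but it restricts the function that the method is meant to leave free. Local stability forces $\phi_0$ to be bounded. Their condition C.4 asks that both the sensitivity matrix and the score variance grow like the volume of the window in every direction. As they point out, C.4 cannot be verified.

Conditions on the score variance are common in this literature. Limit theorems for pseudo likelihood rest on conditional centring (Guyon and Künsch, 1992; Jensen and Künsch, 1994). Comets and Janžura (1998) used a random normalization to dispense with stationarity and ergodicity. Their general theorem assumes a positive empirical variance per site, and their application concerns translation invariant lattice interactions. A variance bound of the order of the sample size is also assumed by Ba and Coeurjolly (2023) for inhomogeneous Gibbs processes, and in the general theorem of Deb (2025) for possibly dense graphs. For independent multinomial responses with bounded covariates, in contrast, it suffices that the smallest eigenvalue of the information diverges (Fahrmeir and Kaufmann, 1985).

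We show that this last condition also suffices for interacting types. Our starting point is that the score variance cannot degenerate relative to the sensitivity (Theorem 1). This yields a limit theorem without any condition on $\phi_0$ (Theorem 2 and Corollary 1), in which different parameters may converge at different rates. The rates are minimax in the conditional experiment (Proposition 1). These results use a trimmed pseudo likelihood, and Section 5.3 shows that the untrimmed one can fail. For the untrimmed estimator, Theorem 3 weakens the assumptions of JCW. We use random normalization throughout, because the deterministic normalization stated in JCW is not valid under phase coexistence (Section 5.4).

The Gaussian step of our proof adapts the argument of Comets and Janžura (1998), and the conditioning on separated blocks is the coding idea of Besag (1974). The new ingredient is a maximum principle for the Gibbs sampler, which gives an $\ell^1$ bound. We pass from $\ell^1$ to $\ell^2$ by localization, an idea known from the stability theory of banded matrices (Aldroubi, Baskakov and Krishtal, 2008).

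## 2 Background on multi-type Markov point processes

Let $Y$ be a locally finite random set of points $(u,i)$, with location $u\in\mathbb R^d$ and type $i\in\mathcal M=\{1,\dots,p\}$. We write $X$ for the set of locations, $Y_B$ for the points located in $B$, $\#$ for cardinality, and $B(u,R)$ for a closed ball. Matrix inequalities refer to the positive semi-definite order, and $\varphi_{\min}$ is the smallest eigenvalue.

Fix a measurable $\phi_0:\mathbb R^d\to[0,\infty)$ and hard-core distances $0\le r_{ij}=r_{ji}\le R$. A configuration is *feasible* if $\phi_0$ is positive at its locations and $\|u-w\|\ge r_{ij}$ for any two of its points $(u,i)$, $(w,j)$. For finite feasible $y$ put
$$g(y)=\exp\{\beta^\top v(y)\}\prod_{(u,i)\in y}\phi_0(u),\qquad \beta\in\mathbb R^k,$$
and put $g(y)=0$ otherwise. The statistic $v$, with $v(\emptyset)=0$, collects the covariate and interaction terms after the linear reparametrization of JCW.

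For feasible $y\cup(u,i)$ let $v\{(u,i),y\}=v\{y\cup(u,i)\}-v(y)$. We always assume a finite range,
$$v\{(u,i),y\}=v\{(u,i),y_{B(u,R)}\}.\tag{FR}$$
Some results also use polynomial growth, which follows from condition C.3 of JCW:
$$\|v\{(u,i),y\}\|\le c_1\{1+\#y_{B(u,R)}\}^{c_2}.\tag{PG}$$

By (FR), the ratio $\lambda(y\mid z)=g(y\cup z)/g(z)$ involves only the points of $z$ within distance $R$ of $y$. It is therefore defined for infinite feasible $z$ too. For a single point $y$ it is the Papangelou conditional intensity, and *local stability* means that this intensity is bounded.

We assume that $Y$ is feasible and that, for every bounded Borel set $B$, the law of $Y_B$ given $Y_{B^c}$ is
$$\kappa_B\,\lambda(y\mid Y_{B^c})\,\nu_B(dy),\qquad \kappa_B=\mathbb P(Y_B=\emptyset\mid Y_{B^c}).\tag{1}$$
Here $\nu_B=\sum_{j\ge0}(\text{Lebesgue on }B\times\text{counting on }\mathcal M)^{\otimes j}/j!$. Equation (1) is equivalent to the GNZ formula (Nguyen and Zessin, 1979), by which the product density of $Y$ at $y$ is $\mathbb E\lambda(y\mid Y)$. Our results apply to every solution of (1). The finite process with density proportional to $g$ on a window $W$ is the solution for the baseline $\phi_01_W$.

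## 3 Semi-parametric methodology

### 3.1 Conditional pseudo likelihood

Suppose that $Y$ is observed in a bounded window $W$, and let $D=W\ominus R$. Let $U\subseteq X\cap D$ be a set of *retained* points, selected by any measurable rule that looks only at the locations. JCW take $U=X\cap D$. Points outside $U$ still act as neighbours.

Let $\mathcal G$ be the $\sigma$-field generated by $X$ and by the types of the points outside $U$. By (1), given $\mathcal G$, the labelling $\sigma=(\sigma_u)_{u\in U}$ has distribution
$$\mu_\beta(\sigma)\propto\exp\{\beta^\top v(\sigma)\},\qquad\sigma\in\Omega.\tag{2}$$
Here $\Omega$ is the set of feasible labellings, and $v(\sigma)$ is $v(Y_W)$ with the types $\sigma$ on $U$. Let $\pi_u(i;\beta)$ be the probability under (2) that $\sigma_u=i$ given all other types. The conditional pseudo log-likelihood is the concave function
$$\ell(\beta)=\sum_{u\in U}\log\pi_u(\sigma_u;\beta).$$

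Write $\mathbb E_u$ and $\operatorname{Var}_u$ for the mean and variance under $\pi_u$, and put $h_u=v-\mathbb E_uv$ and $V_u=\operatorname{Var}_uv$. Call $u,w\in U$ neighbours, $u\sim w$, if $\|u-w\|\le R$; this includes $u=w$. The score, the observed sensitivity and the estimated score variance are
$$e=\sum_{u\in U}h_u,\qquad \hat S=\sum_{u\in U}V_u,\qquad \hat\Sigma=\sum_{u\sim w}h_uh_w^\top .$$
We have $\mathbb E_uh_u=0$, and $h_w$ does not depend on $\sigma_u$ unless $w\sim u$. Hence $\mathbb E(e\mid\mathcal G)=0$ and $\Sigma:=\operatorname{Var}(e\mid\mathcal G)=\mathbb E(\hat\Sigma\mid\mathcal G)$. We also put $S=\mathbb E(\hat S\mid\mathcal G)$. The matrices in condition C.4 of JCW are $\mathbb ES$ and $\mathbb E\Sigma$.

### 3.2 Regular components and design information

Let $n_u$ be the number of neighbours of $u$ in $U$. Let $\Delta_u$ be the largest value of $\|v(\sigma)-v(\sigma')\|$ over feasible labellings that differ only at $u$.

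Fix an integer $M\ge2$. A connected component $\mathcal C$ of the graph $(U,\sim)$ is *regular* if it is of one of two kinds.

- *Unconstrained:* every labelling of $\mathcal C$ is feasible, and $n_u\le M$ and $\Delta_u\le M$ for all $u\in\mathcal C$. The component may be arbitrarily large.
- *Small:* $\#\mathcal C\le M$, and $v$ changes by at most $M$ in norm between any two feasible labellings of $\mathcal C$.

With $U^\circ$ the union of the regular components, define
$$J=\sum_{u\in U^\circ}\mathbb E_{\mu_0}V_u(0),\qquad \Gamma=\sum_{u\in U\setminus U^\circ}n_u^2(1+\Delta_u)^3 .$$
The *design information* $J$ is the sensitivity of the regular components when types are assigned uniformly at random among the feasible labellings. Both $J$ and $\Gamma$ can be computed from the data, and neither involves $\beta$ or $\phi_0$.

### 3.3 Sensitivity and score variance

**Theorem 1.** *Assume (FR) and $\|\beta\|\le K$. There are constants $c,C>0$, depending only on $d,p,K,M$, such that $S\ge cJ$ and $\Sigma\ge cJ$. If all components are regular, then also*
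$$S\le CJ\qquad\text{and}\qquad cS\le\Sigma\le MS .$$

The proof is in Appendix A. The difficulty lies in the lower bound for $\Sigma$, since the covariances between neighbouring residuals can be negative. No mixing or homogeneity is assumed, and the interaction may be arbitrarily strong.

## 4 Asymptotic results

We consider a sequence of models indexed by $n$. The numbers $d,p,k,K,M$ are fixed. The baseline, the statistic, the range, the window, the retention rule and $\beta$ may all vary with $n$. We use the following conditions.

- **A.1** Property (FR) holds and $\|\beta\|\le K$.
- **A.2** $\varphi_n:=\varphi_{\min}(J_n)\to\infty$ in probability.
- **A.3** $\Gamma_n=O_{\mathbb P}(\varphi_n)$.

In the next theorem $\hat S_n$ and $\hat\Sigma_n$ are evaluated at the estimate, and $\hat\Sigma_n^{1/2}$ is the lower triangular Cholesky factor. Statistics are set to zero where they are undefined.

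**Theorem 2.** *Assume A.1–A.3.*

*(i) With probability tending to one, $\ell_n$ has a unique maximizer $\hat\beta_n$ over $\mathbb R^k$, and*
$$(\hat\beta_n-\beta)^\top J_n(\hat\beta_n-\beta)=O_{\mathbb P}(1).$$

*(ii) We have*
$$Z_n:=\hat\Sigma_n^{-1/2}\hat S_n(\hat\beta_n-\beta)\xrightarrow{d}N(0,I_k).$$

*(iii) For any non-zero vectors $a_n$,*
$$\frac{a_n^\top(\hat\beta_n-\beta)}{(a_n^\top\hat S_n^{-1}\hat\Sigma_n\hat S_n^{-1}a_n)^{1/2}}\xrightarrow{d}N(0,1).$$

Condition A.3 is void when all components are regular, and this can always be arranged. Fix $M_0$ and retain $u\in X\cap D$ if
$$\#\{X\cap B(u,R)\}\le M_0\quad\text{and no other point of $X$ is closer to $u$ than }\max_{i,j}r_{ij}.\tag{3}$$
Under (PG), every component is then unconstrained with $M=\lceil\max(2,M_0,2c_1M_0^{c_2})\rceil$.

**Corollary 1.** *Assume A.1 and (PG), and use the rule (3). There is a function $\varepsilon$, depending only on $d,p,k,K,c_1,c_2,M_0$ and with $\varepsilon(t)\to0$ as $t\to\infty$, such that for every baseline, every window and every solution of (1), almost surely,*
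$$\sup_{E\ \mathrm{convex}}\big|\mathbb P(Z\in E\mid\mathcal G)-N(0,I_k)(E)\big|\le\varepsilon\{\varphi_{\min}(J)\}.$$

If all types share one positive hard-core distance, (3) retains every point for large enough $M_0$. Corollary 1 then concerns the estimator of JCW itself. Moreover, under (3) we have $\hat S\le CJ$ at every parameter value, by (7) below. So A.2 holds whenever the smallest eigenvalue of the observed sensitivity diverges.

Condition A.2 cannot be weakened in the conditional experiment (2).

**Proposition 1.** *Suppose that all components are unconstrained. For every estimator $\tilde\beta$ and all $a,b\in\mathbb R^k$,*
$$\max_{\beta\in\{0,b\}}\mu_\beta\big\{|a^\top(\tilde\beta-\beta)|\ge|a^\top b|/2\big\}\ge\tfrac14\exp(-p^{M+2}\,b^\top Jb).$$

Take $a$ and $b$ along an eigenvector for $\varphi_{\min}(J)$. Together with Theorem 2, this shows that a sequence of such experiments admits an estimator that is uniformly consistent on $\{\|\beta\|\le K\}$ *if and only if* $\varphi_n\to\infty$. Taking $b=J^{-1}a/(a^\top J^{-1}a)^{1/2}$ shows that the rate $(a^\top J_n^{-1}a)^{1/2}$, which Theorem 2(i) gives for $a^\top\beta$, is minimax.

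We now turn to the untrimmed estimator, with $R$, $c_1$ and $c_2$ fixed. Put $j_0=\lceil3c_2\rceil+2$.

- **B.1** Conditions A.1 and (PG) hold, and $|D_n|\to\infty$.
- **B.2** There is a function $\omega\ge1+\phi_0$ such that, for $j\le j_0+1$, the $j$th order product density of $X$ is at most a constant times $\omega(u_1)\cdots\omega(u_j)$, and
$$\int_{D_n}\omega(u)\Big\{\int_{B(u,4R)}\omega\Big\}^{j_0}du=O(|D_n|).$$
The function $\omega$ may depend on $n$, but the constants may not.
- **B.3** $\liminf_n\varphi_{\min}(\mathbb ES_n)/|D_n|>0$.

**Theorem 3.** *Let $U=X\cap D_n$ and assume B.1–B.3. For a suitable $M$, conditions A.2 and A.3 hold and $|D_n|/\varphi_n=O_{\mathbb P}(1)$. Thus Theorem 2 applies, and $\|\hat\beta_n-\beta\|=O_{\mathbb P}(|D_n|^{-1/2})$. Moreover,*
$$\liminf_n\varphi_{\min}(\mathbb E\Sigma_n)/|D_n|>0.$$

Theorem 2, Corollary 1 and Proposition 1 are proved in Appendix B, and Theorem 3 in Appendix C.

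The assumptions of JCW imply B.1–B.3. Indeed, local stability and (PG) bound $\phi_0$ and all product densities, so B.2 holds with constant $\omega$. Condition B.3 is the first half of C.4, and by Theorem 3 the second half is redundant. The deterministic normalization of JCW follows from Theorem 3 whenever $\hat S_n$ and $\hat\Sigma_n$ are within $o_{\mathbb P}(|D_n|)$ of $\mathbb ES_n$ and $\mathbb E\Sigma_n$.

## 5 Examples

### 5.1 Different rates

Take two types and no hard core. Let $v$ consist of the number of type 1 points and the number of $R$-close pairs of equal type. Suppose that all points are retained, that each has at most $M_0$ neighbours, and that there are $m$ close pairs in total.

Changing $\sigma_u$ from 2 to 1 changes $v$ by $(1,\sum_w s_w)$. The sum runs over the other neighbours of $u$, and $s_w=\pm1$ according to the type of $w$. Hence
$$J=\operatorname{diag}(\#X/4,\ m/2).$$
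Theorem 2 applies as soon as $m\to\infty$, however slowly compared with $\#X$ or $|D_n|$.

### 5.2 Models that are not locally stable

Assume bounded covariates. For Strauss models with non-positive interaction parameters, or with positive hard cores, the conditional intensity is at most $C\phi_0(u)$. Take $\omega=1+\phi_0$ and $D_n=[-n,n]^d$. By the ergodic theorem, B.2 holds for almost every realization $\phi_0$ of a stationary random field with a finite moment of order $j_0+1$. This includes truncated Gaussian and log-Gaussian baselines.

The multi-type Geyer model contains the statistics $\sum_{u\in x_i}\min\{s_j(u),c_{ij}\}$, where $x_i$ is the set of type $i$ locations and $s_j(u)$ counts the type $j$ points close to $u$. With positive between-type coefficients, as estimated in the data example of JCW, it is not locally stable even for constant $\phi_0$. One new type $j$ point can be the first type $j$ neighbour of arbitrarily many type $i$ points.

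Condition (PG) holds for this model with $c_2=1$. We now check B.2 for bounded $\phi_0$ and the finite process on $W_n$. Each summand above is bounded, so
$$\lambda(y\mid z)\le C^{\#y}\exp\big[b_0\,\#\{\text{points of $z$ within distance $R$ of $y$}\}\big].\tag{4}$$
Tile $\mathbb R^d$ by cubes $Q$ of diameter $R$, and let $l$ bound the number of cubes within distance $R$ of a given one. Put $\alpha=\sup_Q\log\mathbb E e^{s\#Y_Q}$, which is finite because $g(y)\le C^{\#y}$ and $W_n$ is bounded. For $s\ge2b_0l$, (1), (4) and Hölder's inequality give $\alpha\le C_s+\alpha/2$, with $C_s$ free of $n$. All exponential moments of local counts are therefore bounded uniformly in $n$. By (4), so are the product densities.

### 5.3 A single dense spot

Take two types, let $v$ be the number of $R$-close pairs of equal type, and let $\beta<0$. Let $\phi_0=1$ except on a ball $B(u_0,2R)\subset D_n$. On this ball let $\phi_0=t_n1_{B(u_0,R/2)}$. Choose $t_n$ so large that the number $N$ of points in the ball satisfies $N/|D_n|\to\infty$ in probability.

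Given $N$, the difference $\delta=N_1-N_2$ between the two type counts in the ball has probabilities proportional to $\binom{N}{(N+\delta)/2}e^{\beta\delta^2/4}$. Thus $|\delta|\le1$ with probability bounded away from zero. The ball contributes
$$-N_1\log\{1+e^{\beta'(1-\delta)}\}-N_2\log\{1+e^{\beta'(1+\delta)}\}$$
to the untrimmed $\ell_n(\beta')$. When $|\delta|\le1$, the derivative of this expression at $\beta'=\beta-1$ is at most $-cN$. The other points contribute $O_{\mathbb P}(|D_n|)$ to the derivative.

By concavity, with probability bounded away from zero, $\ell_n$ has no local maximum in $[\beta-1,\infty)$. The untrimmed estimator is therefore inconsistent. The rule (3) ignores the ball.

### 5.4 Phase coexistence

Take $d\ge2$, three types, $\phi_0\equiv z$, $r_{12}=R=1$ and all other $r_{ij}=0$. Let $v$ be the number of type 1 points and let $\beta=0$. This is a multi-type Strauss hard-core model. Types 1 and 2 form a Widom–Rowlinson process, to which we add an independent Poisson process of type 3.

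For large $z$ there is a stationary solution in which the intensities of types 1 and 2 satisfy $\rho_1>\rho_2$ (Ruelle, 1971; Georgii and Häggström, 1996). Passing to an ergodic component, we obtain an ergodic solution $P_+$ with this property. Interchanging types 1 and 2 gives $P_-$.

Let $D_n=[-n,n]^d$, and let $E_j$ be the event that no type $j$ point lies within distance 1 of the origin. By the GNZ formula, $\rho_1=zP_+(E_2)$ and $\rho_2=zP_+(E_1)$, and the sensitivity per unit volume is
$$s_\pm=z\{\tfrac23P_\pm(E_1\cap E_2)+\tfrac12P_\pm(E_2\setminus E_1)\}>0 .$$
Hence $s_+-s_-=(\rho_1-\rho_2)/2>0$. By Theorem 3 and the ergodic theorem, $|D_n|^{1/2}\hat\beta_n$ converges to $N(0,\varsigma_\pm/s_\pm^2)$ under $P_\pm$, where $\varsigma_\pm=\lim\mathbb E_\pm\Sigma_n/|D_n|>0$.

The mixture $(P_++P_-)/2$ satisfies all the conditions of JCW. Their Theorem 2(ii) would give the limit $N(0,\bar\varsigma/\bar s^2)$, where a bar denotes the average over the two signs. A mixture of two centred normal laws is normal only if the variances agree, so this requires $\varsigma_\pm/s_\pm^2=\bar\varsigma/\bar s^2$ for both signs. Averaging gives $\bar s^2=(s_+^2+s_-^2)/2$, which is false. The deterministic normalization thus needs a further assumption, whereas Theorem 2(ii) above remains valid.

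## 6 Discussion

The proofs of Theorems 1 and 2 use only the conditional law (2). They therefore also cover random baselines, arbitrary interactions between the locations that do not involve the types, and autologistic regression at fixed irregular sites.

Some limitations remain. The function $\varepsilon$ in Corollary 1 is not explicit, and the constants deteriorate quickly with $M$. Proposition 1 concerns the retained types, so it does not exclude that the locations or the discarded points carry further information. Interaction ranges are taken as known.

## Appendix A. Proof of Theorem 1

In Appendices A and B we condition on $\mathcal G$, so that probabilities refer to $\mu_\beta$. Let $\operatorname{dist}$ be the graph distance on $U$. For a real function $\psi$ on $\Omega$, let $\delta_u(\psi)$ be the largest value of $|\psi(\sigma)-\psi(\sigma')|$ over feasible labellings differing only at $u$. For $b\in\mathbb R^k$ put
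$$f=b^\top v,\qquad F=b^\top e=\sum_u(f-\mathbb E_uf).$$

Adding the points of $U$ one at a time and using (FR) writes $v$ as a sum of terms, each depending on the types of the neighbours of one point. Likewise $h_u$ and $V_u$ depend only on the neighbours of $u$. In particular, components are independent, and $f$ and $F$ are sums over components.

In a regular component, every feasible type has conditional probability at least $\pi_0=e^{-KM}/p$. Also, at most $C(1+r)^d$ points lie within graph distance $r$ of a given point, because a cube of diameter $R$ contains at most $M$ points of the component.

**Lemma 1.** *Let $\psi$ be a function of the types in an unconstrained component. Suppose that, for each $u$, its change under a modification of $\sigma_u$ depends only on the types within graph distance 2 of $u$. Then*
$$\sum_u\delta_u(\psi)\le C_1\Big\|\sum_u(\psi-\mathbb E_u\psi)\Big\|_\infty,$$
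*where $C_1$ depends only on $d,p,K,M$.*

*Proof.* Run the Gibbs sampler $\sigma(t)$, in which each type is redrawn from $\pi_u$ at the times of an independent unit rate Poisson clock. Its generator is $\mathcal L\psi=\sum_u(\mathbb E_u\psi-\psi)$. Start it at a maximizer of $\psi$. Then
$$\max\psi-\mathbb E\psi\{\sigma(1)\}=-\int_0^1\mathbb E\,\mathcal L\psi\{\sigma(t)\}\,dt\le\|\mathcal L\psi\|_\infty.\tag{5}$$

Let $q_u(\sigma)\ge0$ be the largest increase of $\psi$ obtainable by changing $\sigma_u$. It depends on the types within distance 2 of $u$, and its maximum is $\delta_u(\psi)$. Increases at points with mutual distances greater than 2 can be realized simultaneously, and they add up. The component splits into at most $C$ sets of such points, so
$$\sum_uq_u(\sigma)\le C\{\max\psi-\psi(\sigma)\}.$$

Any prescribed labelling of $j$ points occurs at time 1 with probability at least $\{(1-e^{-1})\pi_0\}^j$. Indeed, it suffices that each of the $j$ clocks rings and that the last update at each point produces the prescribed type. Hence $\mathbb Eq_u\{\sigma(1)\}\ge c\,\delta_u(\psi)$. Summing over $u$ and applying (5) completes the proof. ∎

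**Lemma 2.** $\sum_{u\in U^\circ}\delta_u(f)^2\le C\sum_{u\in U^\circ}\delta_u(F)^2$.

*Proof.* We treat each component separately.

Consider first an unconstrained component. Order its points and change the types from the constant labelling 1 to $\sigma$, one point at a time. This gives $f=\text{const}+\sum_uf_u$, where $f_u$ depends on the neighbours of $u$ and $|f_u|\le\delta_u(f)$. The terms $b^\top h_u$ of $F$ have the same two properties.

Fix a point $z$ and $0<\epsilon\le1$. Put $\chi_u=e^{-\epsilon\operatorname{dist}(u,z)}$ and
$$f^\chi=\sum_u\chi_uf_u,\qquad F^\chi=\sum_u\chi_u\,b^\top h_u,\qquad\Theta=\sum_u\chi_u\delta_u(f).$$
For neighbours, $|\chi_w-\chi_u|\le2\epsilon\chi_w$. If $\nabla$ denotes the difference between two labellings that differ only at $u$, it follows that
$$|\nabla f^\chi-\chi_u\nabla f|\le r_u,\qquad|\nabla F^\chi-\chi_u\nabla F|\le r_u,\qquad r_u:=4\epsilon\sum_{w\sim u}\chi_w\delta_w(f).$$
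Note that $\sum_ur_u\le4\epsilon M\Theta$.

The first inequality gives
$$\sum_u\delta_u(f^\chi)\ge\Theta-\sum_ur_u,\qquad\|\mathcal Lf^\chi+F^\chi\|_\infty\le\sum_ur_u .$$
Since $F^\chi$ has mean zero, the second gives
$$\|F^\chi\|_\infty\le\sum_u\delta_u(F^\chi)\le\sum_u\chi_u\delta_u(F)+\sum_ur_u .$$
Lemma 1 applies to $f^\chi$, and we obtain
$$(1-4\epsilon M)\,\Theta\le C_1\Big\{\sum_u\chi_u\delta_u(F)+8\epsilon M\Theta\Big\}.$$
With $\epsilon=1/\{8M(1+2C_1)\}$ this yields
$$\delta_z(f)\le\Theta\le2C_1\sum_ue^{-\epsilon\operatorname{dist}(u,z)}\delta_u(F).$$
By polynomial growth, $\sup_z\sum_ue^{-\epsilon\operatorname{dist}(u,z)}\le C$. We square, apply the Cauchy–Schwarz inequality and sum over $z$ to obtain the claim.

Now consider a small component. Let $\Omega'$ be a communicating class of its Gibbs sampler; it has at most $p^M$ states. As $F$ has mean zero on $\Omega'$, we have $\max_{\Omega'}|F|\le p^M\max_u\delta_u(F)$. From any state of $\Omega'$, the sampler is at any other given state at time 1 with probability at least $c$. Hence (5), applied on $\Omega'$, gives
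$$\max_{\Omega'}f-\min_{\Omega'}f\le C\max_{\Omega'}|F|.$$
Labellings that differ at one point belong to the same class, so $\max_u\delta_u(f)\le C\max_u\delta_u(F)$. ∎

*Proof of Theorem 1.* For $u\in U^\circ$, let the block $\Lambda_u$ consist of the points within graph distance $M$ of $u$. In a small component it is the whole component. Split $U^\circ$ into at most $C$ classes, within which all distances exceed $2M+2$. For a class $\mathcal I$, let $\mathcal F_{\mathcal I}$ be generated by the types outside its blocks.

Given $\mathcal F_{\mathcal I}$, the blocks are independent and each feasible labelling of a block has probability at least $c$. Also, $F$ is a sum of terms each involving at most one block. The changes $\delta_u(f)$ and $\delta_u(F)$ are attained by labellings of $\Lambda_u$, whatever the types outside. Therefore, for $u\in\mathcal I$,
$$c\,\delta_u(f)^2\le\mathbb E(\operatorname{Var}_uf\mid\mathcal F_{\mathcal I})\le\delta_u(f)^2,\qquad\operatorname{Var}(F\mid\mathcal F_{\mathcal I})\ge c\sum_{w\in\mathcal I}\delta_w(F)^2.\tag{6}$$
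Applying the first part at the parameter value zero gives
$$c\sum_{u\in U^\circ}\delta_u(f)^2\le b^\top Jb\le\sum_{u\in U^\circ}\delta_u(f)^2.\tag{7}$$
The bounds on $S$ follow from (6) and (7).

By Lemma 2, (6) and (7), the class with the largest $\sum_{w\in\mathcal I}\delta_w(F)^2$ satisfies
$$\operatorname{Var}(F\mid\mathcal F_{\mathcal I})\ge c\,b^\top Jb.\tag{8}$$
Hence $\Sigma\ge cJ$. Finally, if all components are regular, then $\Sigma\ge cJ\ge c'S$ and
$$b^\top\Sigma b=\sum_{u\sim w}\mathbb E(b^\top h_u\,b^\top h_w)\le M\sum_u\mathbb E(b^\top h_u)^2=M\,b^\top Sb.\qquad∎$$

## Appendix B. Proofs of Theorem 2, Corollary 1 and Proposition 1

It suffices to prove Theorem 2 for an arbitrary deterministic sequence of models (2) with $\varphi_n\to\infty$ and $\Gamma_n\le K'\varphi_n$. Since the sequence is arbitrary, the conclusions then hold uniformly over the models with $\varphi_{\min}(J)\ge t$ and $\Gamma\le K'\varphi_{\min}(J)$, as $t\to\infty$. Integration over $\mathcal G_n$ gives Theorem 2. Weak convergence to $N(0,I_k)$ is uniform over convex sets (Ranga Rao, 1962), so Corollary 1 follows as well.

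Constants may now also depend on $k$ and $K'$. We drop the index $n$.

**Step 1: normalization.** Let $J=LL^\top$ be the Cholesky decomposition. At the true $\beta$ put
$$\xi_u=L^{-1}h_u,\qquad T=\sum_u\xi_u,\qquad A=L^{-1}\hat\Sigma L^{-\top},\qquad H=L^{-1}\hat SL^{-\top}.$$
Let $\eta_u$ be the largest value of $\|L^{-1}\{v(\sigma)-v(\sigma')\}\|$ over feasible labellings differing only at $u$. Let $\zeta_u=\sum_{\operatorname{dist}(w,u)\le2}\eta_w$. Then $\|\xi_u\|\le\eta_u\le\Delta_u\varphi^{-1/2}$. We claim that
$$\sum_u\eta_u\zeta_u\le C,\qquad\max_u\zeta_u\to0.\tag{9}$$

Applying (7) to the $k$ columns of $L^{-\top}$ gives $\sum_{u\in U^\circ}\eta_u^2\le C$. On $U^\circ$ the degrees are bounded and $\eta_u\le M\varphi^{-1/2}$. This proves (9) for the regular points.

For the other points, tile $\mathbb R^d$ by cubes $Q$ of diameter $R$ and put $\eta_Q=\sum_{u\in Q\cap U\setminus U^\circ}\eta_u$. For $u\in Q\cap U$ we have $\#(Q\cap U)\le n_u$. Hölder's inequality therefore gives
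$$\sum_Q\eta_Q^2\le\Gamma/\varphi,\qquad\sum_Q\eta_Q^3\le\Gamma/\varphi^{3/2}.$$
Each $\zeta_u$ is at most the sum of $\eta_Q$ over a bounded number of nearby cubes, and (9) follows.

By (9), $A$ and $H$ are bounded, and so is $\mathbb ETT^\top=\mathbb EA$. Pass to any subsequence along which $(T,A,H)$ converges in distribution, say to $(T_*,A_*,H_*)$.

**Step 2: the limit is conditionally normal.** Fix $t\in\mathbb R^k$ and a bounded Lipschitz function $\psi$, and put $\Psi=\psi(A,H)$. Changing $\sigma_u$ changes $\Psi$ by at most $C\zeta_u^2$.

Let $\tau_u=\sum_{w\sim u}\xi_w$, so that $\|\tau_u\|\le\zeta_u$. Neither $T-\tau_u$ nor $\mathbb E_u\Psi$ depends on $\sigma_u$. Hence
$$\mathbb E\big[\xi_u\,e^{\mathrm it^\top(T-\tau_u)}\,\mathbb E_u\Psi\big]=0.$$
Replace $\mathbb E_u\Psi$ by $\Psi$ and $e^{-\mathrm it^\top\tau_u}$ by $1-\mathrm it^\top\tau_u$, and sum over $u$. Since $\sum_u\xi_u\tau_u^\top=A$, we get
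$$\big|\mathbb E\big[(T-\mathrm iAt)\,e^{\mathrm it^\top T}\Psi\big]\big|\le C_{t,\psi}\sum_u\eta_u\zeta_u^2\to0.$$
The bound on $\mathbb ETT^\top$ gives uniform integrability, so the corresponding expectation vanishes in the limit.

Let $\Phi$ be the conditional characteristic function of $T_*$ given $(A_*,H_*)$. Almost surely, $\nabla\Phi(t)=-A_*t\,\Phi(t)$ for all rational $t$, and by continuity for all $t$. Therefore
$$\Phi(t)=\exp(-t^\top A_*t/2).\tag{10}$$

**Step 3: the limit is non-degenerate.** Fix $t$ and take $b=L^{-\top}t$. Then $F=t^\top T$ and $b^\top Jb=\|t\|^2$. Choose $\mathcal I$ as in (8).

Given $\mathcal F_{\mathcal I}$, the variable $F$ is a sum of independent terms, each with range at most $C\|t\|\varphi^{-1/2}$. If a variable has range at most 1 and variance $s^2$, its characteristic function at 1 has modulus at most $e^{-s^2/3}$. To see this, apply $\cos x\le1-11x^2/24$, valid for $|x|\le1$, to the difference of two independent copies. For large $n$, (8) thus gives
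$$|\mathbb E(e^{\mathrm it^\top T}\mid\mathcal F_{\mathcal I})|\le e^{-c\|t\|^2}.$$

Relabelling $\Lambda_u$ changes $\Psi$ by at most $C\sum_{\operatorname{dist}(w,u)\le M+2}\eta_w^2$. These bounds are each at most $C/\varphi$, and their sum over $u\in\mathcal I$ is at most $C$. By the Efron–Stein inequality, $\operatorname{Var}(\Psi\mid\mathcal F_{\mathcal I})\le C/\varphi$. For $\psi\ge0$ we conclude that
$$|\mathbb E(e^{\mathrm it^\top T}\Psi)|\le e^{-c\|t\|^2}\,\mathbb E\Psi+o(1).$$
In the limit, (10) gives $t^\top A_*t\ge2c\|t\|^2$ almost surely. Letting $t$ range over rational vectors shows that $A_*\ge2cI_k$.

Next choose the class $\mathcal I$ with the largest $\sum_{u\in\mathcal I}\delta_u(f)^2$. We have $t^\top Ht\ge\sum_{u\in\mathcal I}\operatorname{Var}_uf$, and these summands are independent given $\mathcal F_{\mathcal I}$. By (6) and (7), their sum has conditional mean at least $c\|t\|^2$ and conditional variance at most $\sum_{u\in\mathcal I}\delta_u(f)^4\le C\|t\|^4/\varphi$. Hence $H_*\ge cI_k$ almost surely.

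**Step 4: the estimator.** Let $\beta'=\beta+L^{-\top}s$ with $\|s\|\le r$. For every feasible type $i$, the ratio $\pi_u(i;\beta')/\pi_u(i;\beta)$ lies between $e^{-r\eta_u}$ and $e^{r\eta_u}$. For large $n$, replacing $\beta$ by $\beta'$ therefore changes $\xi_u$ by at most $Cr\eta_u^2$ and $L^{-1}V_uL^{-\top}$ by at most $Cr\eta_u^3$. By (9), it changes $A$ and $H$ by $o(1)$, uniformly in $s$ and $\sigma$. Consequently
$$\ell(\beta+L^{-\top}s)-\ell(\beta)=s^\top T-\tfrac12s^\top Hs+o(1)$$
uniformly for $\|s\|\le r$.

For large $r$, Step 3 shows that with probability arbitrarily close to one this expression is negative on the sphere $\|s\|=r$, and the Hessian is negative definite inside it. By concavity there is then a unique global maximizer. The score equation gives
$$L^\top(\hat\beta-\beta)=H^{-1}T+o_{\mathbb P}(1).$$
This proves (i).

The Cholesky factor of $LAL^\top$ is $L$ times the Cholesky factor of $A$. Hence $Z$ converges in distribution to $A_*^{-1/2}T_*$, which is standard normal by (10). This proves (ii).

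For (iii), pass to a further subsequence along which $L^{-1}a/\|L^{-1}a\|\to a_*$. The statistic converges in distribution to
$$\frac{a_*^\top H_*^{-1}T_*}{(a_*^\top H_*^{-1}A_*H_*^{-1}a_*)^{1/2}},$$
which is standard normal by (10). The limits do not depend on the subsequence, and the proof is complete. ∎

*Proof of Proposition 1.* Under $\mu_0$ the types are independent and uniform. The bounded differences inequality for the moment generating function (McDiarmid, 1989) gives
$$\mathrm{KL}(\mu_0\|\mu_b)=\log\mathbb E_{\mu_0}e^{f-\mathbb E_{\mu_0}f}\le\tfrac18\sum_u\delta_u(f)^2 .$$
A labelling of the neighbours that attains $\delta_u(f)$ has probability at least $p^{-M}$, and at that labelling $\operatorname{Var}_uf\ge p^{-2}\delta_u(f)^2$. Thus $\mathrm{KL}(\mu_0\|\mu_b)\le p^{M+2}b^\top Jb$.

The two error probabilities of any test of $\mu_0$ against $\mu_b$ sum to at least $e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, Chapter 2). Apply this to the test that selects whichever of $0$ and $a^\top b$ is nearer to $a^\top\tilde\beta$. ∎

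## Appendix C. Proof of Theorem 3

Here constants may depend on anything but $n$ and $Q$. Tile $\mathbb R^d$ by cubes $Q$ of diameter $R$, and put
$$Q^j=Q\oplus B(0,jR),\qquad\omega_Q=\int_{Q\cap D_n}\omega,\qquad\bar\omega_Q=\int_{Q^3}\omega,\qquad N_u=\#\{X\cap B(u,4R)\}.$$
Expanding powers into factorial moments, B.2 gives
$$\mathbb E\sum_{u\in U}N_u^{j_0}=O(|D_n|),\qquad\sum_Q\omega_Q(1+\bar\omega_Q)=O(|D_n|).\tag{11}$$
By (PG), $\Delta_u\le2c_1N_u^{c_2}$, so $\Gamma_n=O_{\mathbb P}(|D_n|)$ for every $M$. We next show that small isolated clusters supply information of order $|D_n|$.

**Truncation.** The matrix $G_Q=\sum_{u\in U\cap Q}V_u$ is a function of $Y_{Q^1}$. Put $s_Q=\mathbb E[G_Q1\{\#Y_{Q^2}\le m\}]$. By (11), $\|\mathbb ES_n-\sum_Qs_Q\|\le C|D_n|/m$, with $C$ free of $m$. By B.3 we can therefore fix $m$ such that, for large $n$,
$$\sum_Qs_Q\ge c|D_n|I_k,\qquad\|s_Q\|\le C\omega_Q.\tag{12}$$

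**Isolated clusters.** Let $I_Q$ indicate that $\#Y_{Q^1}\le m$ and $Y_{Q^2\setminus Q^1}=\emptyset$. Put $G=\sum_QI_QG_Q$ and choose $M\ge\max(2,m,2c_1m^{c_2+1})$. If $I_Q=1$, every point of $U\cap Q$ lies in a small component. Since $I_Q$ is $\mathcal G_n$-measurable, (6) and (7) give
$$\mathbb E(G\mid\mathcal G_n)\le CJ_n.\tag{13}$$

Let $\mathcal F_Q$ be generated by $Y$ outside $Q^2$, and write $\kappa_Q$ for $\kappa_{Q^2}$. By (1) on $Q^2$ and (FR),
$$\mathbb E(I_QG_Q\mid\mathcal F_Q)=\kappa_Q\int_{\#y\le m}G_Q(y)\,g(y)\,\nu_{Q^1}(dy).$$
By (PG), $\lambda(y\mid z)\le Cg(y)$ whenever $y$ lies in $Q^1$ and $y\cup z$ has at most $m$ points in $Q^2$. Hence (1) on $Q^1$ bounds $s_Q$ by $C$ times the same integral, and
$$\mathbb E(I_QG_Q\mid\mathcal F_Q)\ge c\,\kappa_Qs_Q .$$

The centred matrices $I_QG_Q-\mathbb E(I_QG_Q\mid\mathcal F_Q)$ depend only on $Y_{Q^3}$, so they are uncorrelated for cubes more than $5R$ apart. Their second moments are at most $C\omega_Q$. Therefore
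$$G\ge c\sum_Q\kappa_Qs_Q-O_{\mathbb P}(|D_n|^{1/2})I_k.\tag{14}$$

**Void probabilities.** Let $m'\ge1$. On the event $\#Y_{Q^3\setminus Q^2}\le m'$, (1) and (PG) give
$$\mathbb P(\#Y_{Q^2}\le m'\mid\mathcal F_Q)\le C_{m'}(1+\bar\omega_Q)^{m'}\kappa_Q .$$
Also $\mathbb P(\#Y_{Q^3}>m')\le C\bar\omega_Q/m'$. It follows that
$$\mathbb P(\kappa_Q<\epsilon)\le C\bar\omega_Q/m'+C'_{m'}\,\epsilon,$$
the bound being trivial when $\bar\omega_Q>m'$. By (11), the expectation of $|D_n|^{-1}\sum_Q\omega_Q1(\kappa_Q<\epsilon)$ thus tends to zero as $\epsilon\to0$, uniformly for large $n$.

**Conclusion.** By (12),
$$\sum_Q\kappa_Qs_Q\ge\epsilon\Big\{c|D_n|-C\sum_Q\omega_Q1(\kappa_Q<\epsilon)\Big\}I_k .$$
Together with (14), this gives $|D_n|/\varphi_{\min}(G)=O_{\mathbb P}(1)$.

Let $b$ be a $\mathcal G_n$-measurable unit eigenvector of $J_n$ for $\varphi_n$. By (13) and the conditional Markov inequality, $\varphi_{\min}(G)\le b^\top Gb=O_{\mathbb P}(\varphi_n)$. Hence $|D_n|/\varphi_n=O_{\mathbb P}(1)$, which proves A.2 and A.3.

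Finally, Theorem 1 gives $\mathbb E\Sigma_n\ge c\,\mathbb E(\varphi_n)I_k\ge c'|D_n|I_k$ for large $n$. ∎
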